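\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
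\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\rowsp}{\operatorname{row}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Estimation of Random Coefficient Densities\\
in Short Panels with Arbitrary Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to constant factors, the minimax risk for estimating the density of $q$ random coefficients from $T\le q$ linear equations per unit, for every distribution of the regressors and every sample size $N$.
The coefficients are independent of the regressors and have a bounded density of Sobolev smoothness $s>0$, supported in a known ball.
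Let $\bM_r$ be the suitably normalized Gram matrix whose nonsingularity identifies the coefficient moments of order $r$.
In total variation and in $L^2$, the risk is of order $r_N^{-s}$, where $r_N$ is the first $r$ at which $r^{2s+1}\tr(\bM_r^{-1})$ exceeds $N$.
The constants do not depend on the regressors.
If $T<q$ and independence is weakened to homogeneity of the moments through order $m$, the same result holds with $r_N$ capped at $m+1$.
One estimator attains the bound without knowing $s$ or the regressor distribution.
Under independence, we deduce a necessary and sufficient condition for a polynomial rate.
With a random intercept, $p$ random slopes, and nondegenerate Gaussian regressors, a second period improves the rate from $(\log N)^{-3s/2}$ to $N^{-s/(2s+2p)}$.
With period-specific errors whose dependence is unrestricted, the rate for the slope density remains $(\log N)^{-3s/2}$ for every fixed number of periods.
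\end{abstract}

\noindent\textbf{Keywords:} random coefficients; panel data; minimax risk; adaptive estimation; ill-posed inverse problems; partial identification.\\
\textbf{JEL codes:} C13, C14, C23.

\section{Introduction}\label{sec:intro}

Many questions about heterogeneous effects concern their distribution: how many individuals gain, whether the gains are concentrated, and whether the population separates into groups.
This paper asks how accurately the density of a random coefficient vector can be estimated in a short linear panel, where a unit may have more coefficients than equations.
Each unit reveals the projection of its coefficients on the row space of its regressor matrix, so the answer must depend on how these row spaces are distributed.
Existing rates of convergence are derived separately for particular families of cross-sectional designs, and they range from polynomial to logarithmic.

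Botosaru and Powell (2026a) solve the corresponding identification problem for moments of a fixed order $r$.
They show that these moments are identified exactly when a Gram matrix, which pools the restrictions contributed by the different row spaces, is nonsingular.
They note that this matrix may become poorly conditioned as $r$ grows, and they treat recovery of the distribution as a separate and harder problem.
We show that, for compactly supported coefficients, their matrices also determine how hard that problem is.

The main result is a formula for the order of the minimax risk.
Suppose that the coefficients are independent of the regressors and have a bounded density of Sobolev smoothness $s$ on a known ball.
Let $\bM_r$ be the order-$r$ Gram matrix, under a normalization given in Section~\ref{sec:model}.
The minimax error, in total variation and in $L^2$, is then within constant factors of
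\[
r_N^{-s},\qquad r_N=\min\{r\ge1:\ r^{2s+1}\tr(\bM_r^{-1})>N\}.
\]
No condition is placed on the regressors.
They may be continuous, discrete, or deterministic, may be functionally related, may have any tails, and may have a rank that varies across units.
The result holds at every sample size, and the constants depend only on the number of coefficients and on the class of densities.

Independence can be weakened.
Suppose that there are fewer equations than coefficients, that the conditional densities of the coefficients lie in the same class, and that only their moments through order $m$ are known to be the same for all regressor histories.
The formula then holds with $r_N$ capped at $m+1$.
Sampling noise, deficient regressor support, and dependence between coefficients and regressors thus act through one quantity, the first moment order that the data fail to resolve.
The bound is attained by a truncated minimum-distance estimator of the moments whose order is chosen from the data.
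This estimator uses $m$ and an upper bound on the density, but neither the smoothness nor the regressor distribution, and it loses no logarithmic factor.

Under independence, the formula has three further consequences.
First, a polynomial rate is attainable if and only if every direction in coefficient space lies within distance $\delta$ of the row space with probability at least a fixed power of $\delta$.
Second, within-unit variation can supply this coverage even when the regressors are bounded.
In a model with a random intercept, random slopes, and $2\le T\le q$, a regressor density that is bounded below near one history with no movement yields the best rate available from any design with $T$ equations.
Third, this gain disappears when each period has its own error and the joint density of errors and slopes is restricted only by the smoothness class.
For the bounded and exponentially tailed designs we study, and for polynomial tails of index above $T+1$, the minimax rate for the slope density is then the same as in a single cross section.

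\subsection{Related literature}\label{sec:literature}

The model, the moment homogeneity restriction, and the Gram matrices come from Botosaru and Powell (2026a).
Their estimation theory holds the moment order fixed.
Here the order grows with the information in the sample, and the bounds must be uniform over designs.

The closest minimax analysis is that of Hohmann and Holzmann (2016).
For the planar Radon transform with a known weight on the angle, observed in white noise, they relate the singular values to Toeplitz matrices of the weight.
They bound the risk over ellipsoids defined by the singular functions and obtain sharp results for particular weights, including a logarithmic rate under limited angles.
Their setting corresponds to $q=2$ and $T=1$, where our matrices reduce to Toeplitz matrices.
The underlying idea, that projection preserves the spaces of orthogonal polynomials on a ball, is classical in tomography; see Logan and Shepp (1975), Davison (1983), and Johnstone and Silverman (1990).
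We use it for row spaces of any dimension.
What we add is a pair of matching bounds that hold for all designs, in the sampling model and over ordinary Sobolev classes of probability densities.
The main difficulty is the lower bound.
Under an arbitrary design, the poorly measured polynomials have no known shape and may be sharply peaked, so they cannot simply be added to a density.
We spread them out by convolution with independent white noises, which on average does not change how visible they are from any row space.

Nonparametric estimation of a random coefficient distribution goes back to Beran and Hall (1992) and Beran, Feuerverger, and Hall (1996).
Hoderlein, Klemel\"a, and Mammen (2010) obtain the rate $N^{-s/(2s+2q-1)}$ when the direction of the regressor vector has a density bounded away from zero.
This is the most favorable case of our formula at $T=1$.
Holzmann and Meister (2020) find the pointwise minimax rate for a scalar regressor with polynomial tails.
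Gaillac and Gautier (2022) give lower bounds and adaptive estimators when the regressor support contains a cube.
The last two papers allow unbounded coefficients, so their results and ours are not nested: we restrict the support of the coefficients and leave the design free.
Lim, Ye, and Han (2025) give upper bounds in sliced Wasserstein distance for compactly supported coefficients and continuous regressors with sufficiently heavy tails.

In panels with enough periods relative to the number of correlated coefficients, Arellano and Bonhomme (2012) and Botosaru and Powell (2026b) identify coefficient distributions while allowing dependence on the regressors.
Graham and Powell (2012) use stayers in the estimation of average effects.
Histories close to those of stayers matter here for a different reason: their row spaces reach every direction.
This is a statistical counterpart of the completeness condition of Tuy (1983) in cone-beam tomography.

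Section~\ref{sec:model} sets out the model and relates the Gram matrices to the density.
Section~\ref{sec:risk} states the minimax theorem and the lower bounds, and Section~\ref{sec:estimation} constructs the estimator.
Section~\ref{sec:panel} evaluates the rate for panel designs.
Section~\ref{sec:partial} treats partial identification.
Sections~\ref{sec:discussion} and \ref{sec:conclusion} discuss the scope of the results and conclude.
All proofs are in the appendix.

\section{Model and Moment Representation}\label{sec:model}

\subsection{Random coefficient system}

The data are $(\bY_i,\bW_i)$, $i=1,\ldots,N$, with
\begin{equation}\label{eq:model}
\bY_i=\bW_i\bD_i,\qquad \bW_i\in\R^{T\times q},\qquad 1\le T\le q,\quad q\ge2 .
\end{equation}
The vector $\bD_i$ is unobserved, and additive errors, if present, are among its components.
Let $L_i=\rowsp(\bW_i)$.
Given $\bW_i$, observing $\bY_i$ is equivalent to observing $\bW_i^{+}\bY_i$, the orthogonal projection of $\bD_i$ on $L_i$.

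Let $\B$ and $\Sph$ be the closed unit ball and the unit sphere of $\R^q$.
Write $\widehat g(\xi)=\int e^{-\mathrm i\xi'd}g(d)\,\mathrm dd$ for a Fourier transform and $\|g\|_{H^s}^2=\int(1+|\xi|^2)^s|\widehat g(\xi)|^2\mathrm d\xi$.
For $s,K>0$, let $\cF(s,K)$ be the set of probability densities $g$ on $\R^q$ that vanish outside $\B$ and satisfy $\|g\|_\infty\le K$ and $\|g\|_{H^s}\le K$.
Taking the radius to be one is a normalization.

\begin{assumption}[Sampling]\label{ass:sampling}
The pairs $(\bW_i,\bD_i)$ are independent across $i$ and satisfy \eqref{eq:model}.
The matrix $\bW_i$ has distribution $F_i$.
\end{assumption}

We call $(F_1,\ldots,F_N)$ the \emph{design}, and let $\bW$ have distribution $F_W=N^{-1}\sum_iF_i$.
Random sampling is the case $F_i=F_W$.
Fixed regressors correspond to point masses, and unbalanced panels to matrices with zero rows.

\begin{assumption}[Smoothness]\label{ass:smooth}
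Given $\bW_i=w$, the vector $\bD_i$ has a density $f_w\in\cF(s,K)$.
\end{assumption}

\begin{assumption}[Moment homogeneity through order $m$]\label{ass:moment}
For a given $m\in\{0,1,\ldots,\infty\}$, the moments of $f_w$ of order at most $m$ do not depend on $w$.
\end{assumption}

A \emph{structure} is a measurable family $(f_w)$ that satisfies Assumptions~\ref{ass:smooth} and \ref{ass:moment}.
The parameter of interest is the population density $f=\int f_w\,F_W(\mathrm dw)$, which also belongs to $\cF(s,K)$.
A distribution on $\B$ is determined by its moments, so $m=\infty$ means that the coefficients are independent of the regressors.

Fix a probability density $f_0\in C^\infty(\R^q)$ that vanishes outside $\B$ and is at least $c_0\in(0,1)$ on $\frac34\B$.
We assume throughout that
\begin{equation}\label{eq:K}
K\ge1+\|f_0\|_\infty+\|f_0\|_{H^s},
\end{equation}
so that the class leaves room to perturb $f_0$.
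Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(q,s,K)$ and may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{Normalized Gram matrices}

Let $\sigma$ be the uniform probability on $\Sph$ and, for a subspace $L\neq\{0\}$, let $\sigma_L$ be the uniform probability on $\Sph\cap L$.
Let $\cP_r$ be the space of real homogeneous polynomials of degree $r$, or \emph{forms}, with the inner product of $L^2(\sigma)$.
Its dimension is $Q_r=\binom{q+r-1}{r}\asymp r^{q-1}$.
If the vector $\phi_r$ lists an orthonormal basis, rotation invariance gives
\begin{equation}\label{eq:addition}
|\phi_r(x)|^2=Q_r,\qquad x\in\Sph .
\end{equation}
We identify a form with its coordinates in this basis.

\begin{definition}[Normalized Gram matrix]\label{def:gram}
For $r\ge1$, let $\bG_r(\{0\})=0$ and
\[
\bG_r(L)=r^{\dim L-q}\int\phi_r\phi_r'\,\mathrm d\sigma_L,
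\qquad
\bM_r=\E\big[\bG_r(\rowsp(\bW))\big].
\]
If $\bM_r$ is singular, set $\tr(\bM_r^{-1})=\infty$.
\end{definition}

\begin{remark}[Relation to moment identification]\label{rem:BP}
Botosaru and Powell (2026a) write the order-$r$ products of the outcomes as $\bY^{[r]}=\bR_r(\bW)\bD^{[r]}$ and work with matrices $\E[\bR_r'\bA_r\bR_r]$.
By their Lemma~3, $\bR_r(w)$ maps the coefficients of a form to those of its restriction to $\rowsp(w)$.
Hence $\bM_r$ is one of their matrices after a change of basis, with the weight chosen to measure the mean square of this restriction.
It is nonsingular exactly when their order-$r$ support condition holds, that is, when no nonzero element of $\cP_r$ vanishes on every row space in the support.
The normalization is immaterial for identification, but it is needed to compare different orders.
\end{remark}

\begin{lemma}[Trace of the inverse]\label{lem:trace}
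For every design,
\begin{equation}\label{eq:christoffel}
\tr(\bM_r^{-1})=\int_\Sph\ \sup_{P\in\cP_r:\,P(x)\ne0}\ \frac{P(x)^2}{\ip{P}{\bM_rP}}\ \sigma(\mathrm dx).
\end{equation}
This quantity is nondecreasing in $r$ and is at least $r^{q-T}Q_r$.
\end{lemma}

\subsection{From moments to the density}

Let $\cV_n$ be the space of polynomials of degree at most $n$ that are orthogonal in $L^2(\B)$ to all polynomials of lower degree, extended by zero outside $\B$.
It has dimension $Q_n$.
The projection $f^{(r)}$ of $f$ on $\cV_0\oplus\cdots\oplus\cV_r$ is determined by the moments of $f$ through order $r$, and $f^{(0)}=1/\vol(\B)$ on $\B$.
Legendre approximation on a cube containing $\B$ (Canuto and Quarteroni, 1982) gives
\begin{equation}\label{eq:bias}
\|f-f^{(r)}\|_2\le Cr^{-s},\qquad f\in\cF(s,K),\quad r\ge1 .
\end{equation}

Two operators describe what a row space $L$ reveals.
The first is the marginal
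\[
(\pi_Lg)(y)=\int_{L^\perp}g(y+z)\,\mathrm dz,\qquad y\in L .
\]
The second is $\Pi_L$, the conditional expectation given the projection on $L$ under the uniform distribution on $\B$.
It is an orthogonal projector in $L^2(\B)$.

\begin{lemma}[Decomposition by moment order]\label{lem:rep}
For each $n\ge1$ there is a linear isometry $U_n$ from $\cP_n$ onto $\cV_n$ such that, for every subspace $L$ and every $P\in\cP_n$,
\begin{enumerate}[label=(\roman*)]
\item $\Pi_L\cV_n\subseteq\cV_n$;
\item $\|\pi_LU_nP\|_2^2\asymp\ip{P}{\bG_n(L)P}$;
\item $\ip{P}{\bG_n(L)P}\le C\|\Pi_LU_nP\|_2^2\le C\|P\|^2$.
\end{enumerate}
The constants depend only on $q$.
\end{lemma}

The spaces $\cV_n$ do not depend on $L$.
The inverse problem therefore splits into the same finite-dimensional blocks under every design, and $\bM_n$ measures the information in the $n$th block.

\begin{example}[A running example]\label{ex:running}
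Let $Y_t=\alpha+\bX_t'\beta$ for $t=1,\ldots,T$, with $\beta\in\R^p$ and jointly nondegenerate Gaussian regressors.
Then $q=p+1$.
The support condition holds at every order, already when $T=1$, so identification does not distinguish a cross section from a panel.
Section~\ref{sec:panel} shows that $\tr(\bM_r^{-1})$ does: its logarithm is of order $r^{2/3}$ when $T=1$, whereas the trace itself is of order $r^{2p-1}$ when $T=2$.
\end{example}

\section{Minimax risk}\label{sec:risk}

\subsection{The critical moment order}

\begin{definition}[Critical order]\label{def:order}
Let $r_N$ be the smallest integer $r\ge1$ such that
\[
r>m\qquad\text{or}\qquad r^{2s+1}\tr(\bM_r^{-1})>N .
\]
\end{definition}

\begin{theorem}[Minimax risk under an arbitrary design]\label{thm:main}
Let Assumptions~\ref{ass:sampling}--\ref{ass:moment} and \eqref{eq:K} hold, with $T<q$ or $m=\infty$.
There are constants $c,C>0$, depending only on $(q,s,K)$, such that for every $N\ge1$ and every design,
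\begin{equation}\label{eq:main}
\inf_{\tilde f}\ \sup_{(f_w)}\ \E\|\tilde f-f\|_1\ge c\,r_N^{-s},
\qquad
\inf_{\tilde f}\ \sup_{(f_w)}\ \big(\E\|\tilde f-f\|_2^2\big)^{1/2}\le C\,r_N^{-s}.
\end{equation}
The suprema are over structures, and the infima are over all estimators, including those that use knowledge of the design.
\end{theorem}

Estimators may be taken to vanish outside $\B$, and then $\|\tilde f-f\|_1\le C\|\tilde f-f\|_2$.
Both minimax risks in \eqref{eq:main} are therefore of order $r_N^{-s}$, which we call the \emph{minimax rate}.

The definition of $r_N$ balances two errors.
Discarding the moments above order $r$ costs $r^{-2s}$ in squared bias.
Estimating the first $r$ blocks costs at most a multiple of $r\tr(\bM_r^{-1})/N$ in variance.
The content of the lower bound is that no design allows an estimator to improve on this balance, for example by exploiting nonnegativity or the well-measured part of a higher block.

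\begin{corollary}[Best rate from $T$ equations]\label{cor:best}
Under the conditions of Theorem~\ref{thm:main}, $r_N^{-s}\ge cN^{-s/(2s+2q-T)}$ for every design.
\end{corollary}

\subsection{Lower bounds}

The lower bound in Theorem~\ref{thm:main} follows from two propositions.
The first concerns sampling noise.
We state it for the marginal density on a subspace $L_0$, which will allow us to treat the slopes separately from the errors.

\begin{proposition}[Poorly measured forms]\label{prop:lower}
Let Assumptions~\ref{ass:sampling}--\ref{ass:moment} and \eqref{eq:K} hold.
Let $L_0\ne\{0\}$ be a subspace, $\kappa>0$, and $r\ge1$.
Suppose that a finite family $(P_j)$ in $\cP_r$ satisfies
\begin{equation}\label{eq:family}
\|P_j\|\le1,\qquad
\ip{P_j}{\bG_r(L_0)P_j}\ge\kappa,\qquad
\sum_jP_j^2\le Q_r\ \text{ on }\Sph,
\end{equation}
and, with the convention $1/0=\infty$,
\begin{equation}\label{eq:weak}
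r^{2s+1}\sum_j\frac1{\ip{P_j}{\bM_rP_j}}\ge N .
\end{equation}
Then every estimator $\tilde g$ satisfies $\sup\E\|\tilde g-\pi_{L_0}f\|_1\ge c\,r^{-s}$, where $c$ depends only on $(q,s,\kappa)$.
The supremum may be restricted to structures in which the coefficients are independent of the regressors.
\end{proposition}

The second proposition concerns errors that persist in any sample size.

\begin{proposition}[Observationally equivalent structures]\label{prop:equiv}
Let Assumptions~\ref{ass:sampling}--\ref{ass:moment} and \eqref{eq:K} hold.
Suppose either that $r=m+1$ and $T<q$, or that $\bM_r$ is singular.
Then there are two structures that generate the same distribution of the data and whose population densities are at $L^1$ distance at least $c\,r^{-s}$.
\end{proposition}

\section{Estimation}\label{sec:estimation}

The estimator uses the sample counterparts
\[
\widetilde\bM_r=\frac1N\sum_{i=1}^N\bG_r(L_i),
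\qquad
v_r=\frac{r\tr(\widetilde\bM_r^{-1})}{N}.
\]
By Lemma~\ref{lem:trace}, applied to the empirical distribution of the regressors, $v_r$ is nondecreasing and $v_r\ge r/N$.
Let $\bar r$ be the largest $r\le m$ with $v_r\le2$.
If there is no such $r\ge1$, the estimator is $f^{(0)}$.

For $1\le r\le\bar r$, let $\cH_r=\cV_1\oplus\cdots\oplus\cV_r$, and let $\bS_r$ be the restriction of $\sum_i\Pi_{L_i}$ to $\cH_r$.
This operator is invertible by Lemma~\ref{lem:rep}.
Define $z_{r,i},\psi_{r,i}\in\cH_r$ by
\[
\ip{z_{r,i}}{u}=(\Pi_{L_i}u)(\bW_i^{+}\bY_i)\quad\text{for all }u\in\cH_r,
\qquad
\psi_{r,i}=\bS_r^{-1}z_{r,i}.
\]
The coordinates of $z_{r,i}$ are polynomials of degree at most $r$ in $\bY_i$.
The sum $\sum_i\psi_{r,i}$ minimizes $\sum_i\|z_{r,i}-\Pi_{L_i}u\|_2^2$ over $u\in\cH_r$, so it is a weighted minimum-distance estimator of the moments through order $r$, written in an orthonormal basis.
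To limit the effect of single observations, we truncate the contributions in norm, as in Catoni and Giulini (2018):
\begin{equation}\label{eq:estimator}
\tilde f_r=f^{(0)}+\sum_{i=1}^N\psi_{r,i}\min\Big\{1,\frac{(v_r/r)^{1/2}}{\|\psi_{r,i}\|_2}\Big\}.
\end{equation}

\begin{lemma}[Deviation bound]\label{lem:deviation}
Under Assumptions~\ref{ass:sampling}--\ref{ass:moment}, there are $C_1,c>0$, depending only on $(q,K)$, such that for $1\le r\le\bar r$,
\[
\Pr\big\{\|\tilde f_r-f^{(r)}\|_2>C_1v_r^{1/2}\ \big|\ \bW_1,\ldots,\bW_N\big\}\le e^{-c\sqrt r}.
\]
\end{lemma}

The order is selected by the method of Lepskii (1990).
Let $\tilde r$ be the smallest $r\in\{1,\ldots,\bar r\}$ such that
\begin{equation}\label{eq:lepski}
\|\tilde f_r-\tilde f_j\|_2\le(2C_1+1)\,v_j^{1/2}\qquad\text{for all }j\text{ with }r\le j\le\bar r,
\end{equation}
and let $\tilde f^*=\min\{K,\max\{0,\tilde f_{\tilde r}\}\}$.

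\begin{theorem}[Adaptation to smoothness and design]\label{thm:adapt}
The estimator $\tilde f^*$ depends only on the data, $K$, and $m$.
For every $s>0$, every $N$, and every design, Assumptions~\ref{ass:sampling}--\ref{ass:moment} imply
\[
\E\|\tilde f^*-f\|_2^2\le C\,r_N^{-2s},
\]
where $C$ depends only on $(q,s,K)$.
\end{theorem}

Adaptation is free because the variance in any single direction is at most a multiple of $v_r/r$, while the threshold in \eqref{eq:lepski} is based on $v_r$.
The same factor $r$ makes it harmless to replace $\bM_r$ by its sample counterpart, even if the information comes from rare regressor histories.

\section{Implications of panel structure}\label{sec:panel}

In this section, Assumptions~\ref{ass:sampling}--\ref{ass:moment} and \eqref{eq:K} hold with $m=\infty$, the regressors are sampled from a fixed distribution $F_W$, and $N\ge2$.
Constants may depend on $F_W$.

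\subsection{When the rate is polynomial}

\begin{theorem}[Coverage condition]\label{thm:poly}
The minimax rate is $O(N^{-\epsilon})$ for some $\epsilon>0$ if and only if there are $c,b>0$ such that
\begin{equation}\label{eq:cover}
\Pr\{\dist(y,\rowsp(\bW))\le\delta\}\ge c\,\delta^b
\qquad\text{for all }y\in\Sph\text{ and }0<\delta\le1 .
\end{equation}
\end{theorem}

Identification of all moments requires only that the row spaces not lie in the zero set of a nonzero form.
A polynomial rate requires them to approach every direction, and to do so often enough.
The condition does not involve $s$.

\subsection{Fewer common regressors than periods}

Consider the system
\begin{equation}\label{eq:panel}
\bY=\bLam\alpha+\bX\beta,\qquad \bW=(\bLam,\bX),\qquad \bD=(\alpha',\beta')',
\end{equation}
where $\bLam$ is a known $T\times k$ matrix of rank $k\ge1$, $\bX$ is a random $T\times p$ matrix with $p\ge1$, and $T\le q=k+p$.
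The columns of $\bLam$ may represent an intercept, a trend, or known factors.
Call a value $X_0$ of $\bX$ a \emph{stayer history} if $\rank(\bLam,X_0)<T$.
Such histories exist only when $k<T$.
With an intercept and $T\ge2$, any history with no movement is one.

\begin{theorem}[Histories near a stayer]\label{thm:stayer}
In \eqref{eq:panel}, suppose that $\bX$ has a density bounded away from zero on a neighborhood of a stayer history.
Then $\tr(\bM_r^{-1})\asymp r^{2q-T-1}$, and the minimax rate is
\[
N^{-s/(2s+2q-T)} .
\]
\end{theorem}

By Corollary~\ref{cor:best}, no design with $T$ equations does better.
The neighborhood may be arbitrarily small.
For an intercept, the reason is that $(\bX_2-\bX_1)'\beta$ is observed, and the direction of $\bX_2-\bX_1$ is unrestricted however small the movement.

\subsection{Period-specific errors}

Now let $\bLam=\bI_T$, so that
\begin{equation}\label{eq:errors}
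Y_t=\alpha_t+\bX_t'\beta,\qquad t=1,\ldots,T,\qquad q=T+p .
\end{equation}
The errors $\alpha_t$ may depend on one another and on $\beta$, subject only to $f\in\cF(s,K)$.
The case $T=1$ is the cross-sectional model with a random intercept.

\begin{theorem}[Rates determined by the regressor tails]\label{thm:tails}
In \eqref{eq:errors}, the minimax rate for $f$ is as follows.
\begin{enumerate}[label=(\roman*)]
\item If $\bX$ is bounded and has a density bounded away from zero on some open set, the rate is $(\log N)^{-s}$.
\item If, for some $\gamma>0$, the density of $\bX$ is at least $c\exp(-C\|X\|^\gamma)$ and $\Pr\{\|\bX\|>t\}\le C\exp(-ct^\gamma)$ for all $t>0$, the rate is $(\log N)^{-s(1+1/\gamma)}$.
\item If the rows of $\bX$ are independent, with densities of order $(1+|x|)^{-p-\nu}$ for some $\nu>0$, the rate is
\[
\begin{cases}
N^{-s/(2s+2p+T)}, & \nu<T+1,\\
(N/\log N)^{-s/(2s+2p+T)}, & \nu=T+1,\\
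N^{-s/(2s+2p+\nu-1)}, & \nu>T+1 .
\end{cases}
\]
\end{enumerate}
In cases (i) and (ii), and in case (iii) with $\nu>T+1$, the same rate is minimax for the marginal density of $\beta$, under both losses in \eqref{eq:main}.
\end{theorem}

None of the three rates for the slope density involves $T$.
In these cases, additional periods do not improve the rate unless the errors are further restricted.

\medskip\noindent\textit{Example~\ref{ex:running} (continued).}
Nondegenerate Gaussian regressors satisfy case (ii) with $\gamma=2$, whatever their serial correlation.
They also have a positive continuous density near every stayer history.
Theorems~\ref{thm:stayer} and \ref{thm:tails} give the following rates.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Model & Periods & Minimax rate\\
\midrule
$Y_t=\alpha+\bX_t'\beta$ & $T=1$ & $(\log N)^{-3s/2}$\\
$Y_t=\alpha+\bX_t'\beta$ & $2\le T\le p+1$ & $N^{-s/(2s+2p+2-T)}$\\
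$Y_t=\alpha_t+\bX_t'\beta$ & any fixed $T$ & $(\log N)^{-3s/2}$\\
\bottomrule
\end{tabular}
\end{center}
In the first model, the second period changes a logarithmic rate into a polynomial one, for any number of slopes.
Each later period lowers the denominator of the exponent by one, until the rate for directly observed coefficients is reached at $T=q$.

\section{Failure of identification}\label{sec:partial}

Let the regressors be sampled from a fixed $F_W$.
Let $r_\infty$ be the smallest $r\ge1$ such that $r>m$ or the order-$r$ support condition fails, with $r_\infty=\infty$ if there is none.
Then $r_N$ increases to $r_\infty$.

\begin{corollary}[Size of the identified set]\label{cor:diameter}
Under the conditions of Theorem~\ref{thm:main}, the supremum over structures of the diameter of the identified set for $f$, in $L^1$ or in $L^2$, is of order $r_\infty^{-s}$.
Here the identified set is defined by the full distribution of $(\bY,\bW)$, and the constants depend only on $(q,s,K)$.
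\end{corollary}

For example, let $T=q-1$ and suppose that the row spaces in the support are $n$ distinct hyperplanes.
Theorem~3 of Botosaru and Powell (2026a) gives $r_\infty=\min\{n,m+1\}$.
The worst-case diameter is therefore of order $\min\{n,m+1\}^{-s}$, uniformly over the positions and probabilities of the hyperplanes.
These features affect its order only at finite $N$, through $r_N$.

\section{Discussion}\label{sec:discussion}

The sequence $v_r$ can be computed from the regressors before any outcome is examined.
Theorem~\ref{thm:main}, applied with the realized regressors as a fixed design, shows that this sequence determines the attainable accuracy up to constants.
It therefore gives a decision-theoretic meaning to the conditioning diagnostics proposed by Botosaru and Powell (2026a), and it supplies a scaling under which they can be compared across orders.
For density estimation, the relevant summary is the trace of the inverse, which is the $A$-criterion of experimental design.

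The results have several limits.
The coefficients, including any errors, must lie in a known bounded set, and the rates of Holzmann and Meister (2020) indicate that unbounded coefficients behave differently.
The constants are not sharp and depend on $q$.
The estimator takes $m$ and $K$ as given.
Finally, the general formula concerns the joint density under global losses.
For marginal densities, Proposition~\ref{prop:lower} gives a lower bound under any design, but we have matched it only in the cases listed in Theorem~\ref{thm:tails}.

\section{Conclusion}\label{sec:conclusion}

For compactly supported random coefficients with a smooth density, the matrices that decide whether moments are identified also decide how well the density can be estimated.
Under independence, or under moment homogeneity with fewer equations than coefficients, the minimax error is of order $r_N^{-s}$ for every design and sample size, and a moment estimator attains it adaptively.
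The formula shows when a short panel is much more informative than a cross section and when, in terms of rates, it is not.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Moment representation}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
If $\bM_r$ is nonsingular, the supremum in \eqref{eq:christoffel} is $\phi_r(x)'\bM_r^{-1}\phi_r(x)$, whose integral is the trace.
If $\bM_r$ is singular, a nonzero null form makes the supremum infinite almost everywhere.

Given $x\in\Sph$ and $P\in\cP_r$, let $\tilde P(y)=(x'y)P(y)$.
Then $\tilde P(x)=P(x)$, and $\tilde P^2\le P^2$ on $\Sph$.
Since $r^{\dim L-q}$ is nonincreasing in $r$, we have $\ip{\tilde P}{\bM_{r+1}\tilde P}\le\ip{P}{\bM_rP}$.
Thus the integrand is nondecreasing in $r$.
Finally, \eqref{eq:addition} gives $\tr\bM_r\le r^{T-q}Q_r$, and $\tr(\bM_r^{-1})\ge Q_r^2/\tr\bM_r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
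(i) Write a uniform point of $\B$ as $(y,z)\in L\times L^\perp$.
Given $y$, the vector $z$ is uniform on a ball of radius $(1-|y|^2)^{1/2}$.
A monomial of degree $j$ in $z$ therefore has conditional mean zero if $j$ is odd, and a multiple of $(1-|y|^2)^{j/2}$ if $j$ is even.
So $\Pi_L$ preserves the polynomials of degree at most $n$, for each $n$.
Being self-adjoint, it preserves $\cV_n$.

(ii) We use the Rodrigues formula on the ball (see Dunkl and Xu, 2014).
The function $(1-|d|^2)_+^n$ has bounded weak derivatives of order $n$.
Hence, for $P\in\cP_n$, the function $P(\partial)(1-|d|^2)_+^n$ is a polynomial of degree at most $n$ on $\B$ and zero elsewhere.
Integration by parts shows that it belongs to $\cV_n$.
The Fourier transform of $(1-|d|^2)_+^n$ is a positive multiple of $|\xi|^{-\vartheta}J_\vartheta(|\xi|)$, where $\vartheta=n+q/2$ and $J_\vartheta$ is the Bessel function (Stein and Weiss, 1971, Chapter~IV).
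The Weber--Schafheitlin formula (Watson, 1944, Section~13.41) states that
\begin{equation}\label{eq:weber}
\int_0^\infty t^{-\lambda}J_\vartheta(t)^2\,\mathrm dt
=\frac{\Gamma(\lambda)\,\Gamma\big(\vartheta+\frac{1-\lambda}2\big)}
{2^\lambda\,\Gamma\big(\frac{1+\lambda}2\big)^2\,\Gamma\big(\vartheta+\frac{1+\lambda}2\big)},
\qquad 0<\lambda<2\vartheta+1 .
\end{equation}
For $\frac12\le\lambda\le q$, the right side is of order $n^{-\lambda}$, uniformly in $n\ge1$.
By Plancherel's theorem in polar coordinates, a suitable multiple $U_n$ of the map $P\mapsto P(\partial)(1-|d|^2)_+^n$ is an isometry.
It is onto because the dimensions agree.
Moreover,
\begin{equation}\label{eq:fourier}
\widehat{U_nP}(tx)=\mathrm i^nP(x)\,a_n(t),\qquad t>0,\quad x\in\Sph,
\end{equation}
where $a_n(t)=c_nt^{-q/2}J_\vartheta(t)$ and, by \eqref{eq:weber} at $\lambda=1$, $c_n^2\asymp n$.
Thus
\begin{equation}\label{eq:radial}
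\int_0^\infty a_n(t)^2\,t^{\ell-1}\,\mathrm dt\asymp n^{\ell-q},\qquad 1\le\ell\le q+\tfrac12 .
\end{equation}
The Fourier transform of $\pi_Lg$ is the restriction of $\widehat g$ to $L$.
Plancherel's theorem on $L$ and \eqref{eq:radial} with $\ell=\dim L$ give (ii).
For $L=\{0\}$, both sides are zero.

(iii) We have $\|\Pi_Lg\|_2^2=\int_{L\cap\B}(\pi_Lg)^2/\pi_L1_\B$, and $\pi_L1_\B\le C$.
The first inequality now follows from (ii).
The second holds because $\Pi_L$ is a contraction.
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:deviation}]
We condition on the regressors.
Constants in this proof depend only on $(q,K)$.
By Lemma~\ref{lem:rep}, $\bS_r$ is block diagonal, and its block on $\cV_n$, transported by $U_n$, dominates $cN\widetilde\bM_n$.
By Lemma~\ref{lem:trace}, the inverse of each of the $r$ blocks has trace at most $Cv_r/r$.
Writing $b^2=v_r/r$, we obtain $\|\bS_r^{-1}\|\le Cb^2$ and $\tr(\bS_r^{-1})\le Cv_r$.

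For $u\in\cH_r$, we have $\ip{\psi_{r,i}}{u}=(\Pi_{L_i}\bS_r^{-1}u)(\bD_i)$, a polynomial of degree at most $r\le m$ in $\bD_i$.
Assumption~\ref{ass:moment} therefore gives
\[
\sum_i\E\ip{\psi_{r,i}}{u}=\sum_i\ip{f}{\Pi_{L_i}\bS_r^{-1}u}=\ip{f}{u},
\]
so that $\sum_i\E\psi_{r,i}=f^{(r)}-f^{(0)}$.
Since $f_w\le K$,
\[
\sum_i\E\ip{\psi_{r,i}}{u}^2\le K\sum_i\|\Pi_{L_i}\bS_r^{-1}u\|_2^2=K\ip{u}{\bS_r^{-1}u}.
\]
The left side is thus at most $Cb^2$ when $\|u\|_2=1$.
Summing over an orthonormal basis gives $\sum_i\E\|\psi_{r,i}\|_2^2\le Cv_r$.

Let $\bar\psi_i$ be the $i$th truncated summand in \eqref{eq:estimator}.
For $\|u\|_2=1$, the Cauchy--Schwarz inequality gives
\[
\sum_i\E\big|\ip{\psi_{r,i}-\bar\psi_i}{u}\big|
\le b^{-1}\sum_i\E\big[|\ip{\psi_{r,i}}{u}|\,\|\psi_{r,i}\|_2\big]\le Cv_r^{1/2}.
\]
Hence $\|\E\tilde f_r-f^{(r)}\|_2\le Cv_r^{1/2}$.

Let $V=\|\sum_i(\bar\psi_i-\E\bar\psi_i)\|_2$, so that $\E V\le Cv_r^{1/2}$.
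We apply Talagrand's inequality in the form of Klein and Rio (2005).
If independent centered summands have norm at most $\tau$, and their sum has variance at most $\varsigma^2$ in every unit direction, then the norm $V$ of the sum satisfies
\[
\Pr\{V\ge\E V+t\}\le\exp\Big(-\frac{t^2}{2\varsigma^2+4\tau\E V+3\tau t}\Big).
\]
Take $\tau=2b$, $\varsigma^2=Cb^2$, and $t=v_r^{1/2}=b\sqrt r$.
The right side is then at most $e^{-c\sqrt r}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
The loss is bounded by a constant, so we may assume that $r=r_N-1\ge1$.
Then $r\le m$ and $\tr(\bM_r^{-1})\le Nr^{-2s-1}$.

\emph{The sample Gram matrix.}
The matrices $N^{-1}\bM_r^{-1/2}\bG_r(L_i)\bM_r^{-1/2}$ are independent and positive semidefinite, and their expectations sum to the identity.
By Lemma~\ref{lem:rep}(iii), their norms are at most $\tau=C/r$.
The matrix Chernoff inequality (Tropp, 2012) bounds the probability that their sum has an eigenvalue below $\frac12$ by $Q_re^{-1/(8\tau)}$, which is at most $Cr^{-2s}$.
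Outside this event, $v_r\le2r^{-2s}$, and in particular $r\le\bar r$.
We condition on regressors for which this holds.

\emph{The selected order.}
Let $C_2\ge2$ be a valid constant in \eqref{eq:bias}.
Let $n$ be the largest integer in $\{1,\ldots,\bar r\}$ with $v_n^{1/2}\le2^sC_2n^{-s}$.
Then $n\ge r$.
For $n<j\le\bar r$,
\[
v_j^{1/2}\ge v_{n+1}^{1/2}>2^sC_2(n+1)^{-s}\ge C_2n^{-s}\ge\|f^{(j)}-f^{(n)}\|_2 .
\]
By Lemma~\ref{lem:deviation}, the bounds $\|\tilde f_j-f^{(j)}\|_2\le C_1v_j^{1/2}$ hold for all $n\le j\le\bar r$, except with probability at most $\sum_{j\ge r}e^{-c\sqrt j}\le Cr^{-2s}$.
When they hold, $n$ satisfies \eqref{eq:lepski}, so $\tilde r\le n$ and
\[
\|\tilde f_{\tilde r}-f\|_2
\le\|\tilde f_{\tilde r}-\tilde f_n\|_2+\|\tilde f_n-f\|_2
\le(3C_1+1)v_n^{1/2}+C_2n^{-s}\le Cr^{-s}.
\]
Truncation to $[0,K]$ does not increase the error.
The two exceptional events contribute at most $Cr^{-2s}$ to the risk, and $r\ge r_N/2$.
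\end{proof}

\subsection{Lower bounds}

We first attach to a form of degree $r$ a family of $r$ smooth functions whose Fourier transforms have that form as their angular part.
Let $I_r=\{r,r+2,\ldots,3r-2\}$.

\begin{lemma}[Perturbations]\label{lem:perturb}
For $r\ge1$, $n\in I_r$, and $P\in\cP_r$, there is a real function $u_{n,P}\in C^\infty(\R^q)$ that vanishes outside $\frac14\B$, is orthogonal to all polynomials of degree below $r$, and satisfies $|\widehat u_{n,P}(tx)|=|P(x)|\,b_n(t)$ for $t>0$ and $x\in\Sph$.
The functions $b_n$ do not depend on $P$, and
\begin{equation}\label{eq:b}
\int_0^\infty b_n(t)^2t^{\ell-1}\mathrm dt\asymp r^{\ell-q}\quad(\ell=1,\ldots,q),
\qquad
\sum_{n\in I_r}b_n(t)^2\le\frac C{Q_r}.
\end{equation}
For every subspace $L$ and every real $j\ge0$,
\begin{equation}\label{eq:u}
\|\pi_Lu_{n,P}\|_2^2\asymp\ip{P}{\bG_r(L)P},
\qquad
\|u_{n,P}\|_{H^j}\le C_j\,r^j\|P\| .
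\end{equation}
The constants depend only on $q$ and $j$.
\end{lemma}

\begin{proof}
Fix a smooth radial probability density $\chi$ supported in $\B$.
Its Fourier transform is real, is bounded by one, decays faster than any power, and exceeds $\cos1>\frac12$ on $\B$.
We regard it as a function of the radius.
For a constant $A\ge1$, let $\chi_r(d)=(Ar)^q\chi(Ard)$.
The form $|x|^{n-r}P(x)$ has degree $n$ and agrees with $P$ on $\Sph$.
Put
\[
u_{n,P}(d)=\big(\chi_r*U_n(|x|^{n-r}P)\big)(8d).
\]
The support and orthogonality claims follow from those for $\cV_n$.
By \eqref{eq:fourier}, the Fourier identity holds with $b_n(8t)=8^{-q}|a_n(t)\,\widehat\chi(t/(Ar))|$.

The upper bound on the integral in \eqref{eq:b} follows from \eqref{eq:radial}, since $r\le n\le3r$.
Applying \eqref{eq:radial} at $\ell+\frac12$ gives
\[
\int_{Ar}^\infty a_n(t)^2t^{\ell-1}\mathrm dt\le CA^{-1/2}r^{\ell-q}.
\]
For $A$ large enough, depending only on $q$, the interval $(0,Ar]$ therefore carries at least half of the integral in \eqref{eq:radial}.
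This proves the lower bound.

As $n$ ranges over $I_r$ and $P$ over an orthonormal basis of $\cP_r$, the functions $U_n(|x|^{n-r}P)$ are orthonormal in $L^2(\B)$.
Bessel's inequality, applied to $d\mapsto e^{\mathrm i tx'd}$, and \eqref{eq:addition} give $Q_r\sum_na_n(t)^2\le\vol(\B)$.
This completes \eqref{eq:b}.
The first part of \eqref{eq:u} follows from \eqref{eq:b} and Plancherel's theorem on $L$.
The second follows from $\sup_t(1+t^2)^j\widehat\chi(t/(Ar))^2\le C_jr^{2j}$.
\end{proof}

We next spread these functions over the ball.
Let $\omega$ be the uniform probability on $\frac14\B$, and let $\eta$ be Gaussian white noise with control measure $\omega$.
For $u=u_{n,P}$ with $\|P\|\le1$, define
\begin{equation}\label{eq:field}
h=\int u(\cdot-z)\,\eta(\mathrm dz).
\end{equation}
This is a smooth centered Gaussian field that vanishes outside $\frac12\B$ and is orthogonal to polynomials of degree below $r$.
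The isometry property of white noise and the boundedness of the density of $\omega$ give, for every subspace $L$, every $d$, and every partial derivative $\partial^j$ of order $j\ge0$,
\begin{equation}\label{eq:h}
\E\|\pi_Lh\|_2^2=\|\pi_Lu\|_2^2,
\qquad
\E\|h\|_{H^j}^2=\|u\|_{H^j}^2,
\qquad
\E[\partial^jh(d)^2]\le C\|\partial^ju\|_2^2\le C_jr^{2j}.
\end{equation}
The middle identity holds for all real $j\ge0$.

\begin{lemma}[Size of a Gaussian field]\label{lem:field}
Let $Z$ be a smooth centered Gaussian field that vanishes outside $\frac12\B$.
Suppose that $\E Z(d)^2\le C$ and $\E|\nabla Z(d)|^2\le Cr^2$ for all $d$, and that $\E\|Z\|_{H^s}^2\le Cr^{2s}$, where $r\ge1$.
Then the quantity
\[
[Z]=r^{-s}\|Z\|_\infty+r^{-s}\|Z\|_{H^s}+\|Z\|_4
\]
has expectation bounded by a constant that depends only on $q$, $s$, and $C$.
\end{lemma}

\begin{proof}
Fix $\ell>\max\{4,q,q/s\}$.
Gaussian moment bounds give $\E\|Z\|_\ell\le C'$ and $\E\|\nabla Z\|_\ell\le C'r$.
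The Gagliardo--Nirenberg inequality $\|Z\|_\infty\le C'\|Z\|_\ell^{1-q/\ell}\|\nabla Z\|_\ell^{q/\ell}$ and H\"older's inequality yield $\E\|Z\|_\infty\le C''r^{q/\ell}\le C''r^s$.
The other two terms are immediate.
\end{proof}

By \eqref{eq:K}, if $Z$ vanishes outside $\frac12\B$, $\int Z=0$, and $\varepsilon[Z]\le c_0/2$, then
\begin{equation}\label{eq:valid}
f_0+\varepsilon r^{-s}Z\in\cF(s,K),
\qquad
f_0+\varepsilon r^{-s}Z\ge c_0/2\ \text{ on }\tfrac34\B .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Constants in this proof depend only on $(q,s,\kappa)$.

\emph{The prior.}
Let $a=(n,j)$ range over pairs with $n\in I_r$, and write $u_a=u_{n,P_j}$.
Since $I_r$ has $r$ elements, \eqref{eq:weak} allows us to choose $t_a\ge0$ with
\begin{equation}\label{eq:t}
\sum_at_a^2=1,\qquad Nr^{-2s}t_a^2\ip{P_j}{\bM_rP_j}\le1 .
\end{equation}
Define $h_a$ from $u_a$ by \eqref{eq:field}, using independent white noises.
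Let $\theta_a$ be independent fair signs, independent of the noises, and put
\[
Z=\sum_a\theta_at_ah_a,\qquad f=f_0+\varepsilon r^{-s}Z .
\]
For each value of the signs, $Z$ satisfies the conditions of Lemma~\ref{lem:field}, by \eqref{eq:u} and \eqref{eq:h}.
Hence $\Pr\{[Z]>B\}\le C/B$ for every $B>0$.
We will choose $B$ large and then $\varepsilon\le c_0/(2B)$.
On the event $\{[Z]\le B\}$, \eqref{eq:valid} holds, and we generate the data with $f_w=f$ for all $w$.
No data are needed outside this event.

\emph{Test functions.}
Let $g_a=\pi_{L_0}h_a$.
By \eqref{eq:family}, \eqref{eq:u}, \eqref{eq:h}, and Lemma~\ref{lem:rep}(iii), $c\le\E\|g_a\|_2^2\le C$.
Since $g_a$ is Gaussian, $\E\|g_a\|_2^4\le3(\E\|g_a\|_2^2)^2\le C$.

For $a'\ne a$, independence shows that $\E\ip{g_a}{g_{a'}}^2$ is the mean square of the cross-correlation of $\pi_{L_0}u_a$ and $\pi_{L_0}u_{a'}$, evaluated at the projection on $L_0$ of the difference of two independent draws from $\omega$.
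That projection has a bounded density on $L_0$.
Plancherel's theorem therefore gives
\[
\E\ip{g_a}{g_{a'}}^2\le C\int_{L_0}|\widehat u_a|^2|\widehat u_{a'}|^2 .
\]
By \eqref{eq:family} and \eqref{eq:b}, $\sum_{a'}|\widehat u_{a'}(tx)|^2=\sum_jP_j(x)^2\sum_nb_n(t)^2\le C$.
Consequently, the operator $\Gamma=\sum_{a'}\ip{\cdot}{g_{a'}}g_{a'}$ on $L^2(L_0)$ satisfies $\E\ip{g_a}{\Gamma g_a}\le C$ for every $a$.

Let $g_a^*$ be the projection of $g_a$ on the spectral subspace of $\Gamma$ with eigenvalues at most $A$, and let $\Delta_a=\ip{g_a}{g_a^*}$.
Then
\begin{equation}\label{eq:bessel}
\sum_a\ip{e}{g_a^*}^2\le A\|e\|_2^2\qquad\text{for all }e\in L^2(L_0),
\end{equation}
and
\[
\max\big\{0,\ \|g_a\|_2^2-A^{-1}\ip{g_a}{\Gamma g_a}\big\}\le\Delta_a\le\|g_a\|_2^2 .
\]
Choose the constant $A$ so large that $\E\Delta_a\ge c$.
Since $\E\Delta_a^2\le C$, the Paley--Zygmund inequality provides $c_1>0$ with $\Pr\{\Delta_a\ge c_1\}\ge c_1$ for every $a$.
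The functions $g_a^*$ do not depend on the signs.

\emph{Information about one sign.}
Let
\[
\mathcal I_a=Nr^{-2s}t_a^2\int\|\pi_{\rowsp(w)}h_a\|_2^2\,F_W(\mathrm dw).
\]
By \eqref{eq:u}, \eqref{eq:h}, and \eqref{eq:t}, $\E\mathcal I_a\le C$.
Let $\mathcal E_a$ be the event that $\Delta_a\ge c_1$, that $\mathcal I_a\le B$, and that $[Z]\le B$ for both values of $\theta_a$.
It is determined by the noises and the other signs.
Choose the constant $B$ so large that $\Pr(\mathcal E_a)\ge c_1/2$ for every $a$.

Condition on the noises and the other signs, and suppose that $\mathcal E_a$ occurs.
Given $L_i=L$, the observed projection has density $\pi_Lf$.
The two values of $\theta_a$ change this density by $2\varepsilon r^{-s}t_a\pi_Lh_a$.
This function vanishes outside $\frac12\B$, and $\pi_Lf\ge c$ on $L\cap\frac12\B$ by \eqref{eq:valid}.
Bounding each unit's Kullback--Leibler divergence by its $\chi^2$ divergence and summing, we find that the divergence between the two sample distributions is at most $C\varepsilon^2\mathcal I_a\le C\varepsilon^2B$.
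For a small enough constant $\varepsilon$, Pinsker's inequality bounds their total variation distance by $\frac12$.

\emph{Summing over signs.}
We conclude as in Assouad's lemma (see Tsybakov, 2009).
Write $g=\pi_{L_0}Z$, and let $\check g$ be any estimator of $g$ with values in $L^2(L_0)$.
The two values of $\ip{g}{g_a^*}$ differ by $2t_a\Delta_a$.
On $\mathcal E_a$, the conditional mean of $\ip{\check g-g}{g_a^*}^2$ is therefore at least $t_a^2c_1^2/2$.
By \eqref{eq:bessel} and \eqref{eq:t},
\begin{equation}\label{eq:L2lower}
\E\big[\|\check g-g\|_2^2\,1\{[Z]\le B\}\big]
\ge\frac1A\sum_a\E\big[\ip{\check g-g}{g_a^*}^2\,1_{\mathcal E_a}\big]
\ge\frac{c_1^3}{4A}.
\end{equation}

\emph{Passage to $L^1$.}
On $\{[Z]\le B\}$, Jensen's inequality gives $\|g\|_4\le CB$.
Given $\tilde g$, let $\bar g=\varepsilon^{-1}r^s(\tilde g-\pi_{L_0}f_0)$.
Let $\check g$ be a measurably chosen function on $L_0\cap\B$ with $\|\check g\|_4\le CB$ that minimizes the $L^1$ distance to $\bar g$ up to a tolerance $\tau>0$.
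On the same event, $\|\check g-g\|_1\le2\|\bar g-g\|_1+\tau$, and H\"older's inequality gives
\[
\|\check g-g\|_2^2\le\|\check g-g\|_1^{2/3}\|\check g-g\|_4^{4/3}\le C\|\check g-g\|_1^{2/3}.
\]
Combine this with \eqref{eq:L2lower}, apply Jensen's inequality, and let $\tau\to0$.
The result is $\E[\|\bar g-g\|_1\,1\{[Z]\le B\}]\ge c$.
Since $\tilde g-\pi_{L_0}f=\varepsilon r^{-s}(\bar g-g)$, the proposition follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
One structure is $f_w\equiv f_0$.
We use the following observation.
If a centered Gaussian field $Z$ on $\B$ has $\E Z(d)^2\le C$ for all $d$ and $\E\|Z\|_2^2\ge c$, then $\E|Z(d)|\ge c\,\E Z(d)^2$.
Hence $\E\|Z\|_1\ge c$ and $\E\|Z\|_1^2\le C$, and the Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
\Pr\{\|Z\|_1\ge c\}\ge c .
\end{equation}

Suppose first that $\bM_r$ is singular.
Let $P$ be a null form of unit norm, and define $h$ from $u_{r,P}$ by \eqref{eq:field}.
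By \eqref{eq:u} and \eqref{eq:h}, almost surely $\pi_{\rowsp(w)}h=0$ for $F_W$-almost every $w$.
By \eqref{eq:PZ} and Lemma~\ref{lem:field}, some such realization has $\|h\|_1\ge c$ and $[h]\le C$.
The structure $f_w\equiv f_0+\varepsilon r^{-s}h$ has the required properties for a small constant $\varepsilon$.

Suppose next that $r=m+1$ and $T<q$.
Let $\bN(w)$ be the orthogonal projector on $\ker w$, and let $\bar\bN=\E\bN(\bW)$.
Since $\tr\bar\bN\ge1$, Jensen's inequality gives $\int(x'\bar\bN x)^2\mathrm d\sigma\ge q^{-2}$.
By \eqref{eq:addition}, some element $P$ of an orthonormal basis of $\cP_r$ satisfies $\int P^2(x'\bar\bN x)^2\mathrm d\sigma\ge q^{-2}$.
Define $h$ from $u_{r,P}$, and set
\[
Z_w=r^{-2}\tr\big(\bN(w)\nabla^2h\big),\qquad
Z=\int Z_w\,F_W(\mathrm dw)=r^{-2}\tr\big(\bar\bN\nabla^2h\big).
\]
H\"older's inequality gives
\[
\int b_r^2\,t^{q-1}\mathrm dt\le\Big(\int b_r^2\,t^{q-2}\mathrm dt\Big)^{4/5}\Big(\int b_r^2\,t^{q+3}\mathrm dt\Big)^{1/5}.
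\]
By \eqref{eq:b}, the last integral is therefore at least $cr^4$, so $\E\|Z\|_2^2\ge c$ by Plancherel's theorem.
Each entry of $r^{-2}\nabla^2h$ satisfies the conditions of Lemma~\ref{lem:field}, and the entries of $\bN(w)$ are bounded by one.
With \eqref{eq:PZ}, this gives a realization such that $\|Z\|_1\ge c$ and $\sup_w[Z_w]\le C$.

Let $f_w=f_0+\varepsilon r^{-s}Z_w$ for a small constant $\varepsilon$.
These densities belong to $\cF(s,K)$ by \eqref{eq:valid}.
Their moments through order $m=r-1$ equal those of $f_0$.
The Fourier transform of $Z_w$ contains the factor $\xi'\bN(w)\xi$, which vanishes on $\rowsp(w)$.
Hence $\pi_{\rowsp(w)}f_w=\pi_{\rowsp(w)}f_0$ for every $w$.
Finally, the population density is $f_0+\varepsilon r^{-s}Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:adapt}.
Let $r=r_N$.
If $r\le m$, apply Proposition~\ref{prop:lower} with $L_0=\R^q$, $\kappa=1$, and an orthonormal basis of eigenvectors of $\bM_r$.
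Condition \eqref{eq:family} holds by \eqref{eq:addition} and $\bG_r(\R^q)=\bI$, and \eqref{eq:weak} holds by the definition of $r_N$.
Otherwise $r=m+1$, so $m<\infty$ and $T<q$.
Proposition~\ref{prop:equiv} and the triangle inequality then give the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:best}]
Lemma~\ref{lem:trace} gives $r^{2s+1}\tr(\bM_r^{-1})\ge cr^{2s+2q-T}$, so $r_N\le CN^{1/(2s+2q-T)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diameter}]
Under two observationally equivalent structures, $\tilde f^*$ has the same distribution.
By Theorem~\ref{thm:adapt}, their population densities are within $Cr_N^{-s}$ in $L^2$ for every $N$.
Letting $N\to\infty$ gives the upper bound.
If $r_\infty<\infty$, Proposition~\ref{prop:equiv} at $r=r_\infty$ gives the lower bound.
\end{proof}

\subsection{Panel designs}

The restriction of $P\in\cP_r$ to a great circle is a trigonometric polynomial of degree at most $r$.
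Bernstein's inequality therefore implies the following fact, which is used twice.
If $|P|$ attains its maximum over $\Sph$ at $y$, then
\begin{equation}\label{eq:bernstein}
|P(x)|\ge\tfrac12|P(y)|\quad\text{whenever the angle between $x$ and $y$ is at most }1/(2r).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Definition~\ref{def:order}, $r_N$ grows at least like a positive power of $N$ if and only if $\tr(\bM_r^{-1})$ is bounded by a polynomial in $r$.

Assume \eqref{eq:cover}.
Let $P\in\cP_r$ have $\|P\|=1$, and let $y$ maximize $|P|$ on $\Sph$, so that $|P(y)|\ge1$.
If $\dist(y,L)\le1/(8r)$, then $L$ contains a unit vector within angle $1/(4r)$ of $y$.
By \eqref{eq:bernstein}, $\int P^2\mathrm d\sigma_L\ge cr^{1-\dim L}$.
Thus $\ip{P}{\bM_rP}\ge cr^{1-q-b}$, and $\tr(\bM_r^{-1})\le CQ_rr^{q+b-1}$.

Conversely, suppose that $Q_r\tr(\bM_r^{-1})\le Cr^{b'}$.
Fix $y\in\Sph$ and let $P(x)=(y'x)^r$.
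If $\dist(y,L)>\delta$, then $P^2\le e^{-r\delta^2}$ on $\Sph\cap L$.
Using \eqref{eq:addition},
\[
1=P(y)^2\le Q_r\|P\|^2\le Q_r\tr(\bM_r^{-1})\ip{P}{\bM_rP}
\le Cr^{b'}\big(\Pr\{\dist(y,\rowsp(\bW))\le\delta\}+e^{-r\delta^2}\big).
\]
Taking $r=\lceil\delta^{-3}\rceil$ proves \eqref{eq:cover} for all sufficiently small $\delta$, uniformly in $y$.
Monotonicity in $\delta$ extends it to $(0,1]$.
\end{proof}

For the remaining proofs, define the measure
\[
\mu=\E\big[1\{\rank\bW=T\}\,\sigma_{\rowsp(\bW)}\big]
\]
on $\Sph$.
Then $\ip{P}{\bM_rP}\ge r^{T-q}\int P^2\mathrm d\mu$, with equality if $\bW$ has full row rank almost surely.
If $w$ has full row rank and $\lambda\sim N(0,(ww')^{-1})$, then $w'\lambda$ is standard normal on $\rowsp(w)$.
Hence $\sigma_{\rowsp(w)}$ is the distribution of $w'e/|w'e|$, where $e=\lambda/|\lambda|$ has density
\begin{equation}\label{eq:angular}
\det(ww')^{1/2}\,|w'e|^{-T}
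\end{equation}
with respect to the uniform probability on the unit sphere of $\R^T$.

For $w=(\bLam,X)$, the map $(\lambda,X)\mapsto w'\lambda=(\bLam'\lambda,X'\lambda)$ has a surjective derivative whenever $\lambda\ne0$.
Thus $(e,X)\mapsto w'e/|w'e|$ is a submersion into $\Sph$ wherever $w$ has full row rank, and \eqref{eq:angular} is positive and continuous there.
The local normal form of a submersion gives the following statement.
\begin{itemize}
\item[$(*)$] If $(\bLam,X)$ has full row rank, the density of $\bX$ is bounded away from zero near $X$, and $x\in\Sph\cap\rowsp(\bLam,X)$, then $\mu\ge c\,\sigma$ on a neighborhood of $x$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:stayer}]
Let $X_0$ be the stayer history, and choose $\lambda_0\ne0$ with $\bLam'\lambda_0=0$ and $X_0'\lambda_0=0$.
Fix $x=(x_\alpha,x_\beta)\in\Sph$, and choose $\lambda_1$ with $\bLam'\lambda_1=x_\alpha$.
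For small $\varepsilon>0$, put
\[
\lambda=\lambda_0+\varepsilon\lambda_1,\qquad
X_1=X_0+\varepsilon\,\lambda(x_\beta-X_0'\lambda_1)'/|\lambda|^2 .
\]
Then $(\bLam,X_1)'\lambda=\varepsilon x$, and $X_1$ is interior to the neighborhood on which the density is bounded below.

Consider the affine space $\{X:X'\lambda=\varepsilon x_\beta\}$, which contains $X_1$.
The matrix $(\bLam,X)$ has full row rank exactly when $X'$ is injective on $\ker\bLam'$, a space of dimension $T-k\le p$.
Some element of the affine space has this property.
Indeed, if $x_\alpha\ne0$, then $\lambda\notin\ker\bLam'$ and the constraint leaves $X'$ free on that kernel.
If $x_\alpha=0$, the constraint only prescribes a nonzero image for one nonzero vector of the kernel.
Full rank is the nonvanishing of a polynomial, so it holds on a dense subset of the affine space.

We may therefore apply $(*)$ at every $x\in\Sph$.
By compactness, $\mu\ge c\,\sigma$ on $\Sph$.
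Thus $\bM_r\succeq cr^{T-q}\bI$ and $\tr(\bM_r^{-1})\le Cr^{q-T}Q_r$.
Lemma~\ref{lem:trace} gives the reverse bound, and Theorem~\ref{thm:main} gives the rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Here $\bW$ always has full row rank, so $\ip{P}{\bM_rP}=r^{-p}\int P^2\mathrm d\mu$.
Let $L_0=\{0\}\times\R^p$ be the slope subspace, and let $\zeta(x)=\dist(x,L_0)$.
Note that $\sigma\{\zeta\le t\}\asymp t^T$ for $0<t\le1$.

\emph{The distribution of directions.}
Write $x=(e,z)/(1+|z|^2)^{1/2}$, with $e$ a unit vector in $\R^T$ and $z\in\R^p$.
Then $\zeta=(1+|z|^2)^{-1/2}$, and $\sigma$ has a density proportional to $\zeta^q$ in the coordinates $(e,z)$.
On $\rowsp(\bW)$ we have $z=\bX'e$, and \eqref{eq:angular} equals $\det(\bI+\bX\bX')^{1/2}\zeta^T$.
All eigenvalues of $\bI+\bX\bX'$ are at least one.
This and Hadamard's inequality give
\begin{equation}\label{eq:det}
\zeta^{-1}\le\det(\bI+\bX\bX')^{1/2}\le\prod_t(1+|\bX_t|).
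\end{equation}
If $\varphi_e$ denotes the density of $\bX'e$, it follows that $\mathrm d\mu/\mathrm d\sigma\ge c\,\zeta^{-p-1}\varphi_e(z)$.

In case (ii), complete $e$ to an orthonormal basis and integrate the other coordinates of $\bX$ over a unit ball.
This gives $\varphi_e(z)\ge c\exp(-C|z|^\gamma)$.
In case (iii), choose $t$ with $|e_t|\ge T^{-1/2}$ and restrict the other rows to the unit ball.
This gives $\varphi_e(z)\ge c(1+|z|)^{-p-\nu}$.
Therefore $\mathrm d\mu/\mathrm d\sigma\ge\rho$, where
\begin{equation}\label{eq:rho}
\rho=c\exp(-C\zeta^{-\gamma})\ \text{ in case (ii)},\qquad
\rho=c\,\zeta^{\nu-1}\ \text{ in case (iii)}.
\end{equation}

In case (iii) with $\nu>1$, we also have
\begin{equation}\label{eq:muupper}
\mathrm d\mu/\mathrm d\sigma\le C\zeta^{\nu-1}.
\end{equation}
To see this, weight the distribution of $\bX$ by the integrable product in \eqref{eq:det}.
After normalization, the rows remain independent and have densities at most $C(1+|\cdot|)^{1-p-\nu}$.
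The density of $\sum_te_t\bX_t$ is then bounded, because some $|e_t|\ge T^{-1/2}$.
If the sum equals $z$ with $|z|\ge1$, some summand has norm at least $|z|/T$, and at such points its density is at most $C|e_t|^{\nu-1}|z|^{1-p-\nu}$.
The density of the sum is thus at most $C\zeta^{p+\nu-1}$, uniformly in $e$.
Multiplying by $\zeta^{T-q}=\zeta^{-p}$ gives \eqref{eq:muupper}.

\emph{Upper bounds on the trace.}
In case (i), $(*)$ gives $\mu\ge c\,\sigma$ on a spherical cap.
The cone over this cap contains a cube.
Expanding $P$ in the Legendre polynomials of the cube, which grow at most exponentially in the degree on bounded sets, gives $\|P\|^2\le C^r\int P^2\mathrm d\mu$.
Hence $\tr(\bM_r^{-1})\le C^r$.

For the other cases, we first show that there is $\delta_0>0$ such that
\begin{equation}\label{eq:remez}
\|P\|^2\le Ce^{Cr\delta}\int_{\{\zeta\ge\delta\}}P^2\,\mathrm d\sigma,
\qquad P\in\cP_r,\quad0<\delta\le\delta_0 .
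\end{equation}
The trigonometric Remez inequality (Borwein and Erd\'elyi, 1995, Section~5.1) states that a real trigonometric polynomial of degree $n$ that is bounded by one outside a subset of the period of measure $\tau\le\pi/2$ is bounded by $e^{4n\tau}$ everywhere.
Write $x=(\sin t,y\cos t)$, with $y$ a unit vector in $\R^{q-1}$.
Then $\zeta\ge|\sin t|$, and $\sigma$ has a density proportional to $|\cos t|^{q-2}$.
For fixed $y$, let $R(t)=P(x)^2\cos^{2q}t$ and $I=\int_{|\sin t|\ge\delta}R$.
By Markov's inequality, the set $\{R>I/\delta\}$ has measure at most $C\delta$.
Hence $\max R\le e^{Cr\delta}I/\delta$, and
\[
\int_{|\sin t|<\delta}P^2|\cos t|^{q-2}\mathrm dt\le C\delta\max R
\le Ce^{Cr\delta}\int_{|\sin t|\ge\delta}P^2|\cos t|^{q-2}\mathrm dt .
\]
Integrating over $y$ proves \eqref{eq:remez}.

Let $\bA=\int\phi_r\phi_r'\,\mathrm d\sigma$, where this integral and those in the next display are over $\{\zeta\ge\delta\}$.
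By \eqref{eq:remez}, $\|\bA^{-1}\|\le Ce^{Cr\delta}$.
The matrix Cauchy--Schwarz inequality gives
\[
\Big(\int\rho\,\phi_r\phi_r'\,\mathrm d\sigma\Big)^{-1}
\preceq\bA^{-1}\Big(\int\rho^{-1}\phi_r\phi_r'\,\mathrm d\sigma\Big)\bA^{-1}.
\]
Taking traces and using \eqref{eq:addition},
\begin{equation}\label{eq:traceupper}
\tr(\bM_r^{-1})\le Cr^pQ_r\,e^{Cr\delta}\int_{\{\zeta\ge\delta\}}\rho^{-1}\,\mathrm d\sigma .
\end{equation}
In case (ii), the choice $\delta=\delta_0r^{-1/(1+\gamma)}$ gives $\tr(\bM_r^{-1})\le\exp(Cr^{\gamma/(1+\gamma)})$.
In case (iii), the choice $\delta=\delta_0/r$ gives
\begin{equation}\label{eq:tracepoly}
\tr(\bM_r^{-1})\le Cr^{2p+T-1}\times
\begin{cases}
1,&\nu<T+1,\\
\log(2r),&\nu=T+1,\\
r^{\nu-T-1},&\nu>T+1 .
\end{cases}
\end{equation}

\emph{Localized forms.}
Let $\varrho(x,y)=(1-(x'y)^2)^{1/2}$, a metric on lines through the origin.
Fix an integer $A\ge q$, with $A\ge q+\nu$ in case (iii), and let $0<\delta\le\frac12$.
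Put $n=\lfloor r/(2A)\rfloor$ and $n'=r-An\ge r/2$.
With $\mathsf T$ and $\mathsf U$ denoting the Chebyshev polynomials of the first and second kinds, define, for $x,y\in\Sph$,
\[
k_y(x)=\Big(\frac{\mathsf U_n(x'y)}{n+1}\Big)^{A}\,
\frac{\mathsf T_{n'}\big(x'y/\sqrt{1-\delta^2}\big)}{\mathsf T_{n'}\big(1/\sqrt{1-\delta^2}\big)} .
\]
This polynomial has degree $r$ and the parity of $r$, so it agrees on $\Sph$ with an element of $\cP_r$.
We have $|\mathsf U_n(x'y)|\le\min\{n+1,1/\varrho(x,y)\}$ and $\mathsf T_{n'}(1/\sqrt{1-\delta^2})\ge e^{n'\delta}/2$.
Hence, with a constant that does not depend on $\delta$,
\begin{equation}\label{eq:needle}
\max_\Sph|k_y|=k_y(y)=1,\qquad
|k_y|\le C(1+r\varrho(\cdot,y))^{-A},\qquad
k_y^2\le4e^{-r\delta}\ \text{ where }\varrho(\cdot,y)\ge\delta .
\end{equation}

Let $(y_j)$ be a maximal subset of $\Sph\cap L_0$ whose points are at $\varrho$-distance at least $1/r$ from one another.
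It has at least $cr^{p-1}$ elements.
By \eqref{eq:needle}, $\|k_y\|^2\le Cr^{1-q}$.
A $\varrho$-ball of radius $t/r$ contains at most $C(1+t)^{p-1}$ of the $y_j$, so \eqref{eq:needle} also gives $\sum_jk_{y_j}^2\le C$ on $\Sph$.
By \eqref{eq:bernstein}, $\int k_{y_j}^2\mathrm d\sigma_{L_0}\ge cr^{1-p}$.
For a small constant $c_2$, the forms $P_j=c_2Q_r^{1/2}k_{y_j}$ therefore satisfy \eqref{eq:family}, with $\kappa$ independent of $r$ and $\delta$.
By Lemma~\ref{lem:rep}(iii), they also satisfy $\|P_j\|\ge c$.

\emph{Lower bounds in cases (i) and (ii).}
On $\Sph\cap\rowsp(\bW)$ we have $\varrho(\cdot,y_j)\ge\zeta\ge(1+\|\bX\|^2)^{-1/2}$.
Hence
\[
\ip{P_j}{\bM_rP_j}\le CQ_r\big(e^{-r\delta}+\Pr\{1+\|\bX\|^2>\delta^{-2}\}\big).
\]
In case (i), take $\delta$ to be a small constant and put $b=1$.
In case (ii), take $\delta=\frac12r^{-1/(1+\gamma)}$ and put $b=\gamma/(1+\gamma)$.
In both cases $\ip{P_j}{\bM_rP_j}\le C\exp(-cr^b)$, so $\tr(\bM_r^{-1})\ge c\exp(cr^b)$.
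With the upper bounds, this gives $r_N\asymp(\log N)^{1/b}$.
It also shows that \eqref{eq:weak} holds for some $r\le C(\log N)^{1/b}$.

\emph{Lower bounds in case (iii).}
For $\nu<T+1$, Lemma~\ref{lem:trace} shows that \eqref{eq:tracepoly} is sharp.
Let $\nu\ge T+1$ and $\delta=\frac12$.
Since $\zeta(x)\le\zeta(y)+\varrho(x,y)\le(\zeta(y)+1/r)(1+r\varrho(x,y))$, \eqref{eq:muupper} and \eqref{eq:needle} give
\begin{equation}\label{eq:needlemass}
\ip{k_y}{\bM_rk_y}\le Cr^{1-p-q}\,(\zeta(y)+1/r)^{\nu-1}.
\end{equation}
By \eqref{eq:christoffel},
\[
\tr(\bM_r^{-1})\ge cr^{2p+T-1}\int(\zeta+1/r)^{1-\nu}\,\mathrm d\sigma ,
\]
which again matches \eqref{eq:tracepoly}.
Definition~\ref{def:order} now gives the three stated rates.
Applying \eqref{eq:needlemass} at the points $y_j$, where $\zeta=0$, yields $\sum_j1/\ip{P_j}{\bM_rP_j}\ge cr^{2p+\nu-2}$.
Thus \eqref{eq:weak} holds for some $r\le CN^{1/(2s+2p+\nu-1)}$.

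\emph{The slope density.}
In each of the cases claimed, we have verified \eqref{eq:family} and \eqref{eq:weak} at an order $r\le Cr_N$.
Proposition~\ref{prop:lower} gives the lower bound for $\pi_{L_0}f$, the density of $\beta$.
The estimator $\pi_{L_0}\tilde f^*$ attains it, because $\pi_{L_0}$ is bounded from $L^2(\B)$ to $L^2(L_0)$.
\end{proof}

\section*{References}
\begingroup
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt\parsep=0pt}
\item Arellano, M., and S. Bonhomme (2012). Identifying distributional characteristics in random coefficients panel data models. \emph{Review of Economic Studies} 79, 987--1020.
\item Beran, R., A. Feuerverger, and P. Hall (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. \emph{Annals of Statistics} 24, 2569--2592.
\item Beran, R., and P. Hall (1992). Estimating coefficient distributions in random coefficient regressions. \emph{Annals of Statistics} 20, 1970--1984.
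\item Borwein, P., and T. Erd\'elyi (1995). \emph{Polynomials and Polynomial Inequalities}. Springer.
\item Botosaru, I., and J. L. Powell (2026a). Moments of random coefficients in short panels. arXiv:2608.31085.
\item Botosaru, I., and J. L. Powell (2026b). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.
\item Canuto, C., and A. Quarteroni (1982). Approximation results for orthogonal polynomials in Sobolev spaces. \emph{Mathematics of Computation} 38, 67--86.
\item Catoni, O., and I. Giulini (2018). Dimension-free PAC-Bayesian bounds for the estimation of the mean of a random vector. arXiv:1802.04308.
\item Davison, M. E. (1983). The ill-conditioned nature of the limited angle tomography problem. \emph{SIAM Journal on Applied Mathematics} 43, 428--448.
\item Dunkl, C. F., and Y. Xu (2014). \emph{Orthogonal Polynomials of Several Variables}, 2nd ed. Cambridge University Press.
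\item Gaillac, C., and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. \emph{Bernoulli} 28, 504--524.
\item Graham, B. S., and J. L. Powell (2012). Identification and estimation of average partial effects in ``irregular'' correlated random coefficient panel data models. \emph{Econometrica} 80, 2105--2152.
\item Hoderlein, S., J. Klemel\"a, and E. Mammen (2010). Analyzing the random coefficient model nonparametrically. \emph{Econometric Theory} 26, 804--837.
\item Hohmann, D., and H. Holzmann (2016). Weighted angle Radon transform: convergence rates and efficient estimation. \emph{Statistica Sinica} 26, 157--175.
\item Holzmann, H., and A. Meister (2020). Rate-optimal nonparametric estimation for random coefficient regression models. \emph{Bernoulli} 26, 2790--2814.
\item Johnstone, I. M., and B. W. Silverman (1990). Speed of estimation in positron emission tomography and related inverse problems. \emph{Annals of Statistics} 18, 251--280.
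\item Klein, T., and E. Rio (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability} 33, 1060--1077.
\item Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.
\item Lim, K., T. Ye, and F. Han (2025). A sliced Wasserstein and diffusion approach to random coefficient models. arXiv:2502.04654.
\item Logan, B. F., and L. A. Shepp (1975). Optimal reconstruction of a function from its projections. \emph{Duke Mathematical Journal} 42, 645--659.
\item Stein, E. M., and G. Weiss (1971). \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12, 389--434.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
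\item Tuy, H. K. (1983). An inversion formula for cone-beam reconstruction. \emph{SIAM Journal on Applied Mathematics} 43, 546--552.
\item Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
\end{list}
\endgroup

\end{document}
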